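# The Exact Limit of Generalized Smoothness for Quasi-Sharp Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive stepsizes can solve non-monotone, $p$-quasi sharp variational inequalities (VIs) whose Jacobian grows at most linearly in the norm of the operator. We determine how far this smoothness assumption can be relaxed. Consider an unconstrained problem with $\|\nabla F\|\le \ell(\|F\|)$, where $\ell$ is any positive, continuous, nondecreasing function, and put $R=\int_0^\infty ds/\ell(s)$. If the initial distance $D$ to a solution is less than $R$, the Korpelevich method needs a number of steps that does not depend on the dimension $m$. If $D>R$, the optimal number of queries is $(D/R)^{m+o(m)}$. Dimension-free guarantees therefore exist at every initial distance if and only if Osgood's condition $R=\infty$ holds. The lower bound covers randomized methods with access to derivatives of all orders, and it holds for quasi-strongly monotone min-max problems with one maximizing variable. We also find the optimal dimension-free rates for growth of order $s\log^\nu s$, and we show that quasimonotonicity removes the threshold.

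## 1 Introduction

Let $U\subseteq\mathbb R^m$ be closed and convex, and let $F:U\to\mathbb R^m$. The problem VI$(U,F)$ is to

$$\text{find } u^*\in U \text{ with } \langle F(u^*),u-u^*\rangle\ge0\quad\text{for all }u\in U. \tag{1}$$

A game $\min_x\max_y f(x,y)$ leads to (1) with $F=(\nabla_xf,-\nabla_yf)$. The classical theory requires $F$ to be monotone and Lipschitz continuous, and the operators of adversarial training usually have neither property.

For minimization, Zhang et al. (2020) and Chen et al. (2023) replaced Lipschitz continuity with conditions of the type $\|\nabla F\|\le L_0+L_1\|F\|^\alpha$, where $\alpha\le1$. Vankov, Nedić and Sankar (2024) brought these $\alpha$-symmetric operators to VIs and combined them with $p$-quasi sharpness, a condition that does not imply monotonicity. They proved convergence of the projection, Korpelevich and Popov methods with adaptive stepsizes, with dimension-free rates for the last two. Later work covers monotone and weak Minty operators (Choudhury and Loizou, 2025; Greenberg and Loizou, 2026), parameter-free stepsizes (Chu et al., 2026), and the oracle complexity of monotone problems with $\alpha=1$ (Rudomanov et al., 2026). To our knowledge, these analyses all keep $\alpha\le1$.

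In minimization, linear growth is not a barrier. Li et al. (2023) allow a general bound $\|\nabla F\|\le\ell(\|F\|)$. They obtain dimension-free rates for every $\ell$ in the convex case, and for subquadratic $\ell$ in the non-convex case. Tyurin (2025) improves these rates with adaptive stepsizes, and Xian et al. (2024) study such conditions for min-max problems that are strongly concave in $y$. Superlinear growth already occurs in quartic quasi-sharp games (Section 2).

Quasi-sharp VIs might be expected to remain tractable under faster growth, because every evaluation of $F$ gives a half-space containing the solutions. Anagnostides et al. (2025) use such cuts to solve VIs under the Minty condition in time polynomial in $m$ and in the logarithm of the Lipschitz constant. They also prove an exponential lower bound for finding a Minty solution, but that bound does not concern problem (1).

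| Growth $\ell(s)$ | Radius $R$ | Queries for $D<R$, worst case over $m$ | Queries for $D>R$ |
|---|---|---|---|
| arbitrary | $\int_0^\infty ds/\ell(s)$ | finite | $(D/R)^{m+o(m)}$ |
| $L_0+L_1s^\alpha$, $\alpha>1$ | $\frac{\pi/\alpha}{\sin(\pi/\alpha)}L_0^{1/\alpha-1}L_1^{-1/\alpha}$ | finite | $(D/R)^m$ up to $m^{O(1)}$ |
| $\ell_\nu$, $0<\nu<1$ | $\infty$ | $\Theta(D^{2/(1-\nu)})$ | does not occur |
| $\ell_\nu$, $\nu=1$ | $\infty$ | $\Theta(De^{2D})$ | does not occur |
| $\ell_\nu$, $\nu>1$ | $1/(\nu-1)$ | $\Theta((R-D)^{-(\nu+1)/(\nu-1)})$ | $(D/R)^{m+o(m)}$ |

*Table 1: Optimal complexity of unconstrained quasi-sharp VIs at a fixed accuracy (Theorem 5.2 and Corollary 6.2). Here $D$ bounds the initial distance to a solution, $\ell_\nu(s)=(e+s)\log^\nu(e+s)$, and $\Theta$ refers to the limit $D\uparrow R$.*

This leaves two questions. (i) For which growth functions can quasi-sharp VIs be solved efficiently? (ii) What do they cost for the remaining growth functions? Both answers are governed by $R=\int_0^\infty ds/\ell(s)$, which we call the *Osgood radius*. Our results are as follows (see also Table 1).

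- **An exact threshold.** The complexity is bounded in $m$ when $D<R$, and it is $(D/R)^{m+o(m)}$ when $D>R$. In the second case, exhaustive search over starting points has the optimal exponential rate. In particular, no method can remove the restriction $\alpha\le1$ of Vankov et al. (2024).
- **Simple hard instances.** They are quasiconvex–quasiconcave games with a scalar maximizing variable, a unique solution, and an initial residual independent of $m$. Already in the plane, they delay the projection, Korpelevich and Popov methods arbitrarily long under any stepsize rule.
- **Optimal rates inside the radius.** For all $\ell_\nu$, an adaptive Korpelevich method matches a lower bound for randomized methods up to a constant factor.
- **The role of non-monotonicity.** If $F$ is also quasimonotone, normalized steps give a dimension-free bound for every $\ell$ and every $D$.

## 2 Assumptions on the Problem

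Throughout, $\ell:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing, and $U^*$ denotes the solution set of (1).

**Assumption 2.1.** The set $U$ is closed and convex, and $U^*$ is nonempty and closed.

**Assumption 2.2.** The operator $F$ is continuous, and for all $u,v\in U$,

$$\|F(u)-F(v)\|\le \ell\Big(\max_{z\in[u,v]}\|F(z)\|\Big)\|u-v\|. \tag{2}$$

For $\ell(s)=L_0+L_1s^\alpha$, this is the $\alpha$-symmetric condition. A locally Lipschitz operator on $\mathbb R^m$ satisfies (2) whenever $\|\nabla F\|\le\ell(\|F\|)$ almost everywhere. To see this, integrate along almost every translate of $[u,v]$ and pass to the limit.

**Assumption 2.3.** The operator $F$ is $p$-quasi sharp with $p\ge2$ and $\mu>0$. That is,

$$\langle F(u),u-u^*\rangle\ge\mu\operatorname{dist}^p(u,U^*)\quad\text{for all }u\in U,\ u^*\in U^*. \tag{3}$$

For $p=2$ and a unique solution, (3) is quasi-strong monotonicity.

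As an example, the payoff $f(x,y)=\frac12(x^2-y^2+x^2y^2)$ gives $F(x,y)=(x+xy^2,\,y-x^2y)$. Here $\langle F(u),u\rangle=\|u\|^2$ and $\|\nabla F(u)\|\le1+2\|u\|^2\le1+2\|F(u)\|^2$. On the line $x=0$ we have $\|\nabla F\|=1+\|F\|^2$, so no exponent $\alpha<2$ is valid.

Define

$$\rho(G)=\int_0^G\frac{ds}{\ell(s)},\qquad R=\rho(\infty),\qquad g=\rho^{-1}\ \text{ on }[0,R),$$

and set $g=\infty$ on $[R,\infty)$. The function $g$ is convex and solves $g'=\ell(g)$ with $g(0)=0$. The condition $R=\infty$ is Osgood's (1898) criterion for this equation to have no blow-up. The next lemma is a form of Bihari's (1956) inequality. Tyurin (2025) uses it for gradients.

**Lemma 2.4.** *Under Assumptions 2.1 and 2.2, for all $u,v\in U$ and $G=\|F(u)\|$,*

$$\|F(v)-F(u)\|\le g\big(\rho(G)+\|v-u\|\big)-G .$$

When $U=\mathbb R^m$, the solutions are the zeros of $F$. Lemma 2.4 and (3) then give

$$\mu\operatorname{dist}^{p-1}(u,U^*)\le\|F(u)\|\le g(\operatorname{dist}(u,U^*)). \tag{4}$$

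The parameters must therefore be compatible. In the lower bounds we assume

$$2^{p/2-1}\mu\, r^{p-1}\le g(r)\quad\text{for all }r\ge0. \tag{5}$$

Apart from the factor $2^{p/2-1}$, this is the restriction imposed by (4). For $p=2$ it says only that $\mu\le\ell(0)$.

Fix $\ell,\mu,p,D$ and an accuracy $0<\varepsilon<\min\{D,R\}$. Let $\mathcal F_m$ be the class of operators on $U=\mathbb R^m$ that satisfy Assumptions 2.1–2.3 and $\operatorname{dist}(0,U^*)\le D$. Let $N_m$ be the smallest number of evaluations of $F$ with which a randomized method can find, for every $F\in\mathcal F_m$, a point within distance $\varepsilon$ of $U^*$ with probability at least $2/3$.

Our upper bounds are deterministic. Our lower bounds also hold for the stronger *local oracle*. It returns the germ of $F$ at the query point, and in a game also the germ of $f$, so it reveals every derivative that exists there.

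## 3 Methods and Stepsizes

The method of Korpelevich (1976) starts at $h_0\in U$ and computes

$$u_k=P_U(h_k-\gamma_kF(h_k)),\qquad h_{k+1}=P_U(h_k-\gamma_kF(u_k)), \tag{6}$$

where $P_U$ is the Euclidean projection. We use the stepsizes

$$\gamma_k=\int_1^{3/2}\frac{d\theta}{\ell(\theta\|F(h_k)\|)}. \tag{7}$$

Up to the limits of integration, this is Tyurin's (2025) rule for gradient descent. It does not involve $\mu$, $p$ or $D$.

In Section 7 we use the normalized projection method on $\mathbb R^m$,

$$u_{k+1}=u_k-\beta\,F(u_k)/\|F(u_k)\|, \tag{8}$$

with $u_{k+1}=u_k$ when $F(u_k)=0$.

## 4 Convergence Analysis inside the Osgood Radius

We start from a known inequality that needs no assumption on the operator.

**Lemma 4.1** (Vankov et al., 2024, Lemma 5.1). *For closed convex $U$ and positive stepsizes, the iterates (6) satisfy, for all $z\in U$,*

$$\|h_{k+1}-z\|^2\le\|h_k-z\|^2-\|h_k-u_k\|^2-2\gamma_k\langle F(u_k),u_k-z\rangle+\gamma_k^2\|F(h_k)-F(u_k)\|^2 .$$

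Parts (a) and (b) of the next theorem follow the plan of that paper: the stepsize absorbs the last term, and the resulting descent keeps $\|F(h_k)\|$ bounded. Part (c) counts the steps with a large operator value separately. Write $D_k=\operatorname{dist}(h_k,U^*)$ and

$$S(L)=1+11\log\frac D\varepsilon+\frac{2^{p+1}L}{\mu}\int_\varepsilon^Dr^{1-p}\,dr .$$

**Theorem 4.2.** *Let Assumptions 2.1–2.3 hold, and let $\|h_0-u^*\|\le D$ for some $u^*\in U^*$. The method (6)–(7) has the following properties.*

*(a) For all $k\ge0$ and $\bar u\in U^*$,*

$$\|h_{k+1}-\bar u\|^2\le\|h_k-\bar u\|^2-\tfrac34\|u_k-h_k\|^2-2\gamma_k\mu\operatorname{dist}^p(u_k,U^*).$$

*(b) Suppose $\rho(\|F(u^*)\|)+D<R$, and let $\bar G=g(\rho(\|F(u^*)\|)+D)$. Then $D_k\le\varepsilon$ for all $k\ge S(\ell(3\bar G/2))$.*

*(c) Suppose $U=\mathbb R^m$ and $D<R$. Take $G_1>0$ with $r_1=\rho(G_1)\le D$, and let*

$$\kappa(r)=\max\{\ell(s)/s:\ G_1\le s\le 3g(r)/2\}.$$

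*Then $D_k\le\varepsilon$ for all*

$$k\ge S(\ell(3G_1/2))+1+2\log_2\frac{\kappa(D)}{\kappa(r_1)}+48\int_{r_1}^Dr\,\kappa(r)^2\,dr .$$

Appendix A contains the proofs of Lemma 2.4 and Theorem 4.2. For unconstrained problems, the hypothesis of (b) is $D<R$. We show next that no method has a larger radius of dimension-free convergence.

## 5 Complexity Analysis beyond the Osgood Radius

The lower bound rests on two observations.

First, if $R<\infty$, then $\|F\|$ can rise from zero to an arbitrarily large level $\lambda$ within distance $R$ of the solution. Also $\ell(\lambda)/\lambda\to\infty$, so at that level the direction of $F$ may turn arbitrarily fast.

Second, such an operator can satisfy (3) while almost all queries learn about a single coordinate of the solution. Write $u^*=(x^*,y^*)$ with $y^*$ scalar. Outside a cylinder of radius about $R$ around $x^*$ and a very thin slab around $y^*$, our operator reveals only the sign of $y-y^*$. Inside the slab it points along $x-x^*$, as (3) requires. Locating the slab by bisection takes longer than searching for the cylinder.

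Lee and Valiant (2016) and Anagnostides et al. (2025) observed that cutting planes can keep shrinking a search region in one direction without locating the solution. The construction below turns this difficulty into a lower bound for all methods.

**Theorem 5.1.** *Let (5) hold, let $D>R$, and let $1<b<D/R$. There is a number $G_0$, depending only on $\ell,\mu,p,D,b$, such that for all $m\ge2$ and $N\ge0$ some random payoff $f:\mathbb R^{m-1}\times\mathbb R\to\mathbb R$ has the following properties.*

*(a) Every realization is quasiconvex in $x$ and quasiconcave in $y$. Its operator $F=(\nabla_xf,-\partial_yf)$ belongs to $\mathcal F_m$, has a unique zero $u^*$, and satisfies $\|F(0)\|=G_0$.*

*(b) A randomized method making $N$ local queries returns a point within distance $R$ of $u^*$ with probability at most*

$$\frac{N+1}{b^{m-1}-1}+\frac1{16}.$$

*(c) If each query and the output lie in the linear span of the earlier operator values, this probability is at most $1/16$, whatever $m$ and $N$ are.*

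By (4), the same bounds apply to finding a point with $\|F(u)\|\le\mu R^{p-1}$. Since $G_0$ does not depend on $m$, allowing a guarantee to depend on the initial residual does not help. Part (c) covers the projection, Korpelevich and Popov methods started at the origin, with any stepsizes, line search or momentum.

For a matching upper bound, we cover the initial ball by balls of radius slightly below $R$ and run (6)–(7) from each center. This gives our main result.

**Theorem 5.2.** *Let (5) hold.*

*(a) If $D<R$, then $\sup_mN_m<\infty$.*

*(b) If $D>R$, then $N_m\ge\frac12\big((D/R)^{m-1}-3\big)$ for all $m\ge2$, and*

$$\lim_{m\to\infty}N_m^{1/m}=\frac DR .$$

*If in addition $\ell(s)=L_0+L_1s^\alpha$ with $\alpha>1$, then $N_m\le m^{O(1)}(D/R)^m$.*

*Consequently, the complexity is bounded in $m$ for every $D$ if and only if $\int_0^\infty ds/\ell(s)=\infty$. The same condition is necessary and sufficient for it to be subexponential in $m$ for every $D$.*

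Both theorems are proved in Appendix B.

The instances of Theorem 5.1 take extremely large values away from the origin. This is to be expected, since the algorithm of Anagnostides et al. (2025) is polynomial in $m$ and in the logarithms of the size and Lipschitz constant of $F$. The next section shows that much smaller values already make the problem expensive in high dimension.

## 6 Optimality of the Korpelevich Method

To obtain a dimension-free lower bound, we encode a string of signs in the solution. A query reveals the string only up to its first wrong guess. This string-guessing device comes from lower bounds for nonsmooth convex optimization (Nemirovski and Yudin, 1983; Braun et al., 2017). We place it where $\|F\|$ has already grown to $g(r)$.

**Theorem 6.1.** *Let (5) hold, let $\varepsilon\le r<\min\{D,R\}$, and put $G=g(r)$. Suppose that $\tau>0$ satisfies*

$$\tau\le\min\Big\{r,\frac{D-r}6\Big\},\qquad \tau G\ge2\mu(3pD)^p,\qquad \ell(s)\ge\frac{40s}{\tau}\ \text{ for all }s\ge G. \tag{9}$$

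*Then $N_m\ge(D^2-r^2)/(8\tau^2)$ for all sufficiently large $m$.*

This matches Theorem 4.2(c) on a scale of growth functions that crosses Osgood's condition.

**Corollary 6.2.** *Let $\ell(s)=(e+s)\log^\nu(e+s)$ with $\nu>0$. Fix $\varepsilon<R$, and fix $\mu,p$ satisfying (5). As $D\uparrow R$,*

$$\sup_mN_m=\begin{cases}\Theta\big(D^{2/(1-\nu)}\big),&\nu<1,\\ \Theta\big(De^{2D}\big),&\nu=1,\\ \Theta\big((R-D)^{-(\nu+1)/(\nu-1)}\big),&\nu>1.\end{cases}$$

*Here $R=\infty$ for $\nu\le1$, and $R=1/(\nu-1)$ for $\nu>1$. The method (6)–(7) attains each of these rates.*

The proofs are in Appendix C.

Theorem 6.1 also applies when $D>R$. For $\ell(s)=L_0+L_1s^\alpha$ with $1<\alpha<2$, take $G$ large and $\tau=40G^{1-\alpha}/L_1$. The instances are then bounded by $6G$ on the ball of radius $2D$, and they require $\Omega(G^{2\alpha-2})$ queries.

## 7 Convergence Analysis for Quasimonotone Operators

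Condition (3) compares a point only with the solutions. A weak comparison between arbitrary pairs of points is enough to remove the threshold. Recall that $F$ is *quasimonotone* if

$$\langle F(v),u-v\rangle>0\quad\Longrightarrow\quad\langle F(u),u-v\rangle\ge0 .$$

Monotone and pseudomonotone operators have this property. It lets smoothness near the solution control the direction of $F$ far away, as in Nesterov's (1984) analysis of normalized steps for quasiconvex functions.

**Theorem 7.1.** *Let Assumptions 2.1–2.3 hold with $U=\mathbb R^m$, let $F$ be quasimonotone, and let $\operatorname{dist}(u_0,U^*)\le D$. Put $s=\varepsilon/4$, $L=\ell(g(2s))$ and $\beta=\mu s^{p-1}/(2L)$. Then the iterates (8) satisfy $\operatorname{dist}(u_k,U^*)\le\varepsilon$ for all $k\ge(D/\beta)^2$.*

The proof is in Appendix D. By Theorem 5.1, quasimonotonicity of the operator cannot be replaced by quasiconvexity–quasiconcavity of the payoff.

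## 8 Concluding Remarks

For unconstrained quasi-sharp VIs, the Osgood radius separates dimension-free complexity from exponential complexity. It also determines the base of the exponential. Among power laws, $\alpha=1$ is the last exponent that is tractable at every initial distance. Beyond Osgood's condition, an efficient method needs more information, such as quasimonotonicity or an a priori bound on the operator.

We have not determined the order of $N_m$ at $D=R$, or the rate at which $\sup_mN_m$ grows as $D\uparrow R$ for a general power $\alpha>1$. It would also be useful to know which conditions weaker than quasimonotonicity remove the threshold.

## A Upper Bound Analysis

**Proof of Lemma 2.4.** Let $v\ne u$ and $e=(v-u)/\|v-u\|$. By (2), the map $t\mapsto F(u+te)$ is Lipschitz on $[0,\|v-u\|]$. Its derivative has norm at most $\ell(\|F(u+te)\|)$ almost everywhere. Put

$$z(t)=G+\int_0^t\Big\|\frac{d}{ds}F(u+se)\Big\|\,ds .$$

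Then $\|F(u+te)\|\le z(t)$, so $z'\le\ell(z)$ and $\rho(z(t))\le\rho(G)+t$. The claim follows from $\|F(v)-F(u)\|\le z(\|v-u\|)-G$. ∎

**Proof of Theorem 4.2.**

**(a)** Put $G=\|F(h_k)\|$. If $G>0$, then $\|u_k-h_k\|\le\gamma_kG=\rho(3G/2)-\rho(G)$. The convex function $t\mapsto g(\rho(G)+t)-G$ vanishes at $0$ and equals $G/2$ at $\gamma_kG$. Lemma 2.4 therefore gives

$$\gamma_k\|F(u_k)-F(h_k)\|\le\tfrac12\|u_k-h_k\|.$$

This also holds when $G=0$, since then $u_k=h_k$. Now apply Lemma 4.1 and (3).

**(b)** Taking $\bar u$ nearest to $h_k$ in (a), we obtain

$$D_k^2-D_{k+1}^2\ge\tfrac34\|u_k-h_k\|^2+2\gamma_k\mu\operatorname{dist}^p(u_k,U^*). \tag{10}$$

At least one of $\|u_k-h_k\|$ and $\operatorname{dist}(u_k,U^*)$ is at least $D_k/2$. Hence every step with $\gamma_k\ge1/(2L)$ satisfies

$$D_k^2-D_{k+1}^2\ge\delta(D_k),\qquad \delta(r)=\min\{3r^2/16,\ 2^{-p}\mu r^p/L\}.$$

Since $\delta$ is increasing, such a step with $D_{k+1}\ge\varepsilon$ has $\int_{D_{k+1}}^{D_k}2r\,dr/\delta(r)\ge1$. At most one step has $D_k>\varepsilon>D_{k+1}$. Thus

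$$\#\{k:\ D_k>\varepsilon,\ \gamma_k\ge1/(2L)\}\le1+\int_\varepsilon^D\frac{2r\,dr}{\delta(r)}\le S(L). \tag{11}$$

By (a), $\|h_k-u^*\|\le D$ for all $k$. Lemma 2.4 gives $\|F(h_k)\|\le\bar G$, so $\gamma_k\ge1/(2\ell(3\bar G/2))$. As $D_k$ is nonincreasing, (b) follows from (11).

**(c)** By (11), at most $S(\ell(3G_1/2))$ steps have $D_k>\varepsilon$ and $\|F(h_k)\|\le G_1$.

Consider a step with $G=\|F(h_k)\|>G_1$. By (4), $G\le g(D_k)$ and $D_k>r_1$. Moreover,

$$\|u_k-h_k\|=\gamma_kG\ge\frac{G}{2\ell(3G/2)}\ge\frac1{3\kappa(D_k)}.$$

So (10) yields $D_k^2-D_{k+1}^2\ge1/(12\kappa(D_k)^2)$.

At most one such step has $D_{k+1}<r_1$. Among the others, at most $2\log_2(\kappa(D)/\kappa(r_1))$ have $\kappa(D_{k+1})^2<\kappa(D_k)^2/2$. Each remaining step satisfies $48\int_{D_{k+1}}^{D_k}r\kappa(r)^2\,dr\ge1$. Adding these counts proves (c). ∎

## B Exponential Lower Bound Analysis

### Proof of Theorem 5.1

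**Step 1: parameters.** Since $R<\infty$ and $s/(2\ell(s))\le R-\rho(s/2)$, we have

$$\ell(s)/s\to\infty\quad\text{as }s\to\infty. \tag{12}$$

Define $\eta>0$ by $D-3\eta=b(R+3\eta)$, and put $R_j=R+j\eta$ for $j=1,2,3$. Note that $R_3<D$. Choose $G_0$ so large that the function $\ell_0(s)=\frac12\ell(\max\{s,G_0\})$ satisfies

$$\int_0^\infty\frac{ds}{\ell_0(s)}\le\eta,\qquad\text{and also}\qquad \eta G_0\ge2^{p/2}\mu(6D)^p. \tag{13}$$

This is possible because the integral equals $2G_0/\ell(G_0)+2(R-\rho(G_0))$, which tends to zero.

Put $w=2^{-N-5}\eta$. Draw $x^*$ uniformly from $\{x\in\mathbb R^{m-1}:R_3<\|x\|\le bR_3\}$. Independently, draw $y^*$ uniformly from $[2\eta,3\eta]$. Then $u^*=(x^*,y^*)$ has norm at most $D$. We write

$$r=\|x-x^*\|,\qquad t=y-y^* .$$

The last parameter $\lambda\ge2G_0$ will be taken sufficiently large. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on the preceding parameters, including $w$. They never depend on $\lambda$ or $u^*$. One value of $\lambda$ therefore serves all realizations.

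**Step 2: slopes.** Let $q$ vanish on $(-\infty,0]$, solve $q'=\ell_0(q)$ until it reaches $\lambda$, and stay constant afterwards. By (13), $q=\lambda$ on $[\eta,\infty)$. For $s\ge0$ and $y\in\mathbb R$, define

$$\begin{aligned}
a(s)&=\max\{\min\{g(s),G_0\},\ q(s-R)\},\\
\omega(y)&=\max\{G_0,\ q(|y|)\},\\
\varphi(s)&=q(s-2D)\exp\big((s-2D-\eta)_+\big).
\end{aligned}$$

Thus $a=\lambda$ on $[R_1,\infty)$, $\omega=\lambda$ for $|y|\ge\eta$, and $\varphi=0$ on $[0,2D]$. For large $\lambda$, the definitions and (12) give, almost everywhere,

$$0\le a'\le\min\{\ell(a),\tfrac12\ell(\lambda)\},\quad 0\le q'\le\ell_0(q),\quad 0\le\varphi'\le\ell_0(\varphi),\quad|\omega'|\le\ell_0(\omega). \tag{14}$$

Integrating, and using monotonicity, we obtain for $s\ge0$

$$a(s)\le s\,\ell(a(s)),\qquad q(s)\le s\,\ell_0(q(s)),\qquad\varphi(s)\le s\,\ell_0(\varphi(s)). \tag{15}$$

Let $A,Q,\Phi$ be the primitives of $a,q,\varphi$ that vanish at $0$.

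**Step 3: the payoff.** Fix a smooth even function $\zeta$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,\frac12]$, and vanishes on $[1,\infty)$. Fix a smooth nondecreasing function $\chi$ with $\chi(r)=0$ for $r\le R_1$ and $\chi(r)=1$ for $r\ge R_2$. Put

$$B_-(y)=\int_\eta^y\omega(s)\,ds,\qquad B_+(y)=-\lambda y .$$

With $\zeta=\zeta(t/w)$, define

$$\begin{aligned}
B&=(1-\zeta)B_{\operatorname{sign}t}(y)+\zeta\lambda(r+\eta),\\
f_{\rm in}&=A(r)-A(|t|),\\
f_{\rm out}&=B-Q(R_3-r)+3R_3\lambda,\\
f_0&=(1-\chi(r))f_{\rm in}+\chi(r)f_{\rm out},\\
f&=f_0+\Phi(\|x\|)-\Phi(|y|).
\end{aligned}$$

The factor $1-\zeta$ vanishes near $t=0$, the factor $\chi$ vanishes near $r=0$, and $a(0)=0$. Hence $f$ has a locally Lipschitz gradient.

We need two comparisons. Suppose $|t|\le w$ and $r\ge R_1$. Then $y>\eta$, so $B_\pm'=\mp\lambda$, and

$$B_{\operatorname{sign}t}(y)\le2\eta\lambda\le\lambda(r+\eta). \tag{16}$$

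Next, we have $B_++\lambda|t|=-\lambda y^*$ for $t>0$, and $B_-+\lambda|t|\in[\eta\lambda,4\eta\lambda]$ for $t<0$. For $R_1\le r\le R_2$, it follows that

$$-3\eta\lambda\le B+\lambda|t|\le C\lambda .$$

In the same range, $0\le f_{\rm in}+\lambda|t|\le(R_1+R_2)\lambda$ and $0\le Q(R_3-r)\le2\eta\lambda$. Since $3R_3\ge R_1+R_2+5\eta$, we conclude that

$$0\le f_{\rm out}-f_{\rm in}\le C\lambda\qquad\text{for }R_1\le r\le R_2. \tag{17}$$

View $f_0$ as a function of $(r,y)$, and put $P=\partial_rf_0$ and $W=-\operatorname{sign}(t)\,\partial_yf_0$. By (16) and (17), the terms containing $\zeta'$ and $\chi'$ contribute nonnegatively to $W$ and $P$, respectively. Differentiation gives the following table.

| Region | Definition | $P$ | $W$ |
|---|---|---|---|
| core | $r\le R_1$ | $a(r)$ | $a(\lvert t\rvert)$ |
| shell | $R_1\le r\le R_2$ | $\ge\lambda$ | $\ge0$ |
| slab | $r\ge R_2$, $\lvert t\rvert\le w$ | $\zeta\lambda+q(R_3-r)$ | $\ge(1-\zeta)\lambda$ |
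| exterior | $r\ge R_2$, $\lvert t\rvert\ge w$ | $q(R_3-r)$ | $\omega(y)$ |

The operator of $f$ is

$$F=\Big(P\,\frac{x-x^*}{r}+\varphi(\|x\|)\frac{x}{\|x\|},\ \ W\operatorname{sign}t+\varphi(|y|)\operatorname{sign}y\Big).$$

If $\varphi(\|x\|)\ne0$, then $\|x\|>2D$, so $\langle x,x-x^*\rangle\ge\|x\|^2/2$. The same holds for $y$. With $s=\max\{\|x\|,|y|\}$, we obtain

$$\|F\|\ge\max\{P,W,\varphi(s)\},\qquad\langle F(u),u-u^*\rangle\ge rP+|t|W+\tfrac12s\varphi(s). \tag{18}$$

**Step 4: quasi sharpness.** If $s\ge3D$, then $\|u-u^*\|\le2s$ and $\varphi(s)\ge\lambda e^{s-3D}$. For large $\lambda$, the last term of (18) is at least $\mu(2s)^p$ for all such $s$.

If $s<3D$, then $\|u-u^*\|\le6D$. By (5) and (13), $a(z)\ge2^{p/2-1}\mu z^{p-1}$ for $0\le z\le6D$. In the core this gives

$$rP+|t|W\ge2^{p/2-1}\mu(r^p+|t|^p)\ge\mu\|u-u^*\|^p .$$

The other regions are handled as follows.

- In the shell, $rP\ge\lambda w$.
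- In the slab, $rP+|t|W\ge\lambda w/2$, because $r\ge w$, and $|t|\ge w/2$ wherever $\zeta<1$.
- In the exterior, $|t|W\ge\lambda w$ if $y\ge\eta$, and $|t|W\ge\eta G_0$ if $y<\eta$.

For large $\lambda$, each of these bounds is at least $\mu(6D)^p$. Hence $\langle F(u),u-u^*\rangle\ge\mu\|u-u^*\|^p$ on $\mathbb R^m$. Since $F(u^*)=0$, the point $u^*$ is the unique solution.

**Step 5: generalized smoothness.** We have $\|\nabla F\|=\|\nabla^2f\|$ wherever these exist. It suffices to bound the Hessian almost everywhere in each region. We use that a radial function $Z(\|x\|)$ has Hessian eigenvalues $Z'(\|x\|)/\|x\|$ and $Z''(\|x\|)$.

The supports of the terms are separated in two ways. The term $\Phi(\|x\|)$ vanishes for $r\le R_3$. If $\varphi'(|y|)\neq0$, then $|y|\ge2D$, so $a'(|t|)=\omega'(y)=0$.

*Core.* The Hessian is block diagonal. By (14) and (15), its $x$-block has norm at most $\ell(a(r))$. Its $yy$-entry is $-a'(|t|)$ for $|y|<2D$. It is $-\varphi'(|y|)$ for $|y|>2D$, where $W=\lambda\ge G_0$. By (14) and (18), both blocks are bounded by $\ell(\|F\|)$.

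*Exterior.* Here $\|F\|\ge G_0$, and the Hessian is again block diagonal. Its $x$-block comes from at most one of $-Q(R_3-r)$ and $\Phi(\|x\|)$. Since $R_3-r\le r$, relations (14), (15) and (18) bound this block by $\frac12\ell(\|F\|)$. The $yy$-entry is $\omega'(y)$ or $-\varphi'(|y|)$, and it has the same bound.

*Slab.* By the table and (18),

$$\|F\|\ge\max\{\lambda/2,\varphi(\|x\|)\}\ge c\lambda(1+r).$$

The terms $-Q(R_3-r)$ and $\Phi(\|x\|)$ contribute at most $\frac12\ell(\|F\|)$, as in the exterior. The term $\Phi(|y|)$ vanishes. The functions $B_\pm$ are affine here and of size $O(\lambda)$, so $\|\nabla^2B\|=O(\lambda(1+r))$.

*Shell.* Here $\|F\|\ge\lambda$ and $a(r)=q(R_3-r)=\lambda$. The gradients of $f_{\rm in}$ and $f_{\rm out}$ are $O(\lambda)$. By (17), so is $f_{\rm out}-f_{\rm in}$. The product rule shows that $\nabla^2f$ is $O(\lambda)$, apart from the contribution

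$$-(1-\chi)a'(|t|)+\chi\,\omega'(y)-\varphi'(|y|)$$

to the $yy$-entry. By (14), its absolute value is at most $\frac12\ell(\lambda)$ for $|y|<2D$, and at most $\ell_0(\varphi(|y|))$ for $|y|>2D$. Both bounds are at most $\frac12\ell(\|F\|)$.

In the slab and the shell we have therefore shown that

$$\|\nabla F\|\le\tfrac12\ell(\|F\|)+C\|F\|,\qquad\|F\|\ge\lambda/2 .$$

By (12), this gives $\|\nabla F\|\le\ell(\|F\|)$ once $\lambda$ is large. Hence $F\in\mathcal F_m$.

**Step 6: the rest of (a).** Outside the closed set $Z=\{r\le R_3\}\cup\{|t|\le w\}$, the payoff equals $f_{\operatorname{sign}t}$, where

$$f_\pm(x,y)=B_\pm(y)+3R_3\lambda+\Phi(\|x\|)-\Phi(|y|).$$

These two functions do not depend on $u^*$. The origin lies outside $Z$ and has $t<0$, so $F(0)=(0,-G_0)$.

For fixed $x$, the payoff is nondecreasing for $y\le y^*$ and nonincreasing for $y\ge y^*$, so it is quasiconcave. For fixed $y$, the function $f_0$ is nondecreasing in $r$. Let $z_0$ be its value at $r=R_3$. Sublevel sets of $f(\cdot,y)$ at levels below $z_0$ are balls or are empty. At the other levels they coincide with the sublevel sets of the convex function $z_0+\zeta\lambda(r-R_3)_++\Phi(\|x\|)$. So $f(\cdot,y)$ is quasiconvex.

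**Step 7: proof of (b) and (c).** By conditioning on the random seed, we may assume that the method is deterministic. Answer each of its $N$ queries with the germ of $f_+$ or of $f_-$, in all possible ways. On answer sequences where the method is undefined, extend it arbitrarily. This produces a binary tree with fewer than $2^N$ query points, and the tree does not depend on $u^*$.

Let $E_1$ be the event that some query point in the tree has $|y-y^*|\le w$. Then

$$\Pr(E_1)\le2^N\cdot\frac{2w}{\eta}=\frac1{16}.$$

The value $y^*$ selects a path through the tree, by answering with $f_+$ exactly when $y>y^*$. The $N$ queries and the output on this path are independent of $x^*$. Let $E_2$ be the event that one of these points has $\|x-x^*\|\le R_3$. Comparing volumes gives

$$\Pr(E_2)\le\frac{(N+1)R_3^{m-1}}{(bR_3)^{m-1}-R_3^{m-1}}=\frac{N+1}{b^{m-1}-1}.$$

Outside $E_1\cup E_2$, all queries on the path avoid $Z$. By induction, the run on $f$ follows this path. Its output is then at distance greater than $R_3$ from $u^*$, which proves (b).

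For (c), the operators of $f_\pm$ have zero $x$-component on the line $x=0$. On that line, $r=\|x^*\|>R_3$. Outside $E_1$, induction shows that the run follows the selected path and that all its points lie on this line. ∎

### Proof of Theorem 5.2

Part (a) follows from Theorem 4.2(b), because $F(u^*)=0$.

For (b), note that $\frac12+\frac1{16}<\frac23$. Theorem 5.1 therefore gives $N_m+1>(b^{m-1}-1)/2$. Letting $b\uparrow D/R$ yields the lower bound.

For the upper bound we use Rogers (1963): for $m\ge9$ and $T>1$, a ball of radius $T$ in $\mathbb R^m$ can be covered by at most $Cm^{5/2}T^m$ unit balls, where $C$ is an absolute constant.

Fix $D'\in(\varepsilon,R)$, and cover the ball of radius $D$ by at most $Cm^{5/2}(D/D')^m$ balls of radius $D'$. Put $\varepsilon'=\min\{\varepsilon,\rho(\mu\varepsilon^{p-1})\}$. From every center, run (6)–(7) for the number $K$ of steps that Theorem 4.2(b) prescribes for distance $D'$ and accuracy $\varepsilon'$. Return the final iterate with the smallest value of $\|F\|$.

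One run ends within distance $\varepsilon'$ of $U^*$. By (4), the returned point has $\|F\|\le\mu\varepsilon^{p-1}$, and so it lies within distance $\varepsilon$ of $U^*$. Thus

$$N_m\le Cm^{5/2}(D/D')^m(2K+1),$$

where $K$ does not depend on $m$. Taking $m$-th roots, letting $m\to\infty$, and then letting $D'\uparrow R$ gives the limit.

For $\ell(s)=L_0+L_1s^\alpha$, take $D'=(1-1/m)R$ with $m$ large. Since $R-\rho(G)\le G^{1-\alpha}/(L_1(\alpha-1))$, we have $g(D')=O(m^{1/(\alpha-1)})$. Hence $K=O(m^{\alpha/(\alpha-1)})$, while $(D/D')^m\le4(D/R)^m$. ∎

## C Dimension-Free Lower Bound Analysis

### Proof of Theorem 6.1

**The instance.** Put $d=r+3\tau$ and $n=\lfloor(D^2-d^2)/\tau^2\rfloor$. Since $r\le d\le(D+r)/2$, we have

$$n+1\ge\frac{D^2-r^2}{2\tau^2}. \tag{19}$$

Split a vector $u\in\mathbb R^m$ into scalar blocks $u_1,\dots,u_n$ and a last block $u_{n+1}\in\mathbb R^{m-n}$. Let

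$$u^*=(\tau\sigma_1,\dots,\tau\sigma_n,\,d\xi),$$

where the $\sigma_j$ are independent uniform signs and $\xi$ is an independent uniform unit vector. Then $\|u^*\|\le D$.

Write $v=u-u^*$ and $[z]=\min\{1,\max\{0,z\}\}$. Let $\pi$ project a block onto the centered ball of radius $\tau/4$. Define $T(v)$ blockwise by

$$T_j(v)=\frac8\tau\Big[2-\frac{4\|v_{<j}\|}{\tau}\Big]\pi(v_j),\qquad v_{<j}=(v_1,\dots,v_{j-1}).$$

For $\|v\|\ge\tau/4$, we claim that

$$2\le\|T\|\le5,\qquad\langle T,v\rangle\ge\tau/2,\qquad\|\nabla T\|\le26/\tau\ \text{ a.e.} \tag{20}$$

Let $j$ be the first index with $\|(v_1,\dots,v_j)\|\ge\tau/4$. The first $j$ blocks of $\tau T/8$ are $v_1,\dots,v_{j-1},\pi(v_j)$, so $\|T\|\ge2$.

Only indices with $\|v_{<j}\|\le\tau/2$ contribute to $T$ or $\nabla T$. Over these indices, $\sum_j\|\pi(v_j)\|^2\le\tau^2/4+\tau^2/16$. This gives $\|T\|\le2\sqrt5$ and $\|\nabla T\|\le8(1+\sqrt5)/\tau$.

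Finally, each block of $\tau T/8$ is the corresponding block of $v$ multiplied by a number in $[0,1]$. Hence $\langle T,v\rangle\ge\tau\|T\|^2/8\ge\tau/2$, and (20) follows.

Put $z=(\|u\|-2D)_+$ and $H(u)=G(e^{z/\tau}-1)u/\|u\|$. Define

$$F(u)=\begin{cases}g(\|v\|)\,\dfrac{v}{\|v\|},&\|v\|\le r,\\[3mm] G\Big[\dfrac{r+2\tau-\|v\|}{\tau}\Big]\dfrac v{\|v\|}+G\Big[\dfrac{\|v\|-r}{\tau}\Big]T(v)+H(u),&\|v\|\ge r,\end{cases}$$

with $F(u^*)=0$ and $H(0)=0$. The term $H$ vanishes for $\|v\|\le r+2\tau$, and $F$ is locally Lipschitz.

**Membership in $\mathcal F_m$.** For $\|v\|<r$, the Jacobian is symmetric, with eigenvalues $g'(\|v\|)$ and $g(\|v\|)/\|v\|$. Both are at most $\ell(\|F\|)$. Inequality (3) follows there from (5).

Now let $\|v\|\ge r$. At least one of the two brackets equals $1$, and $\langle T,v\rangle\ge0$. Hence $\|F\|\ge G$ wherever $H=0$. Where $H\ne0$, we have $F=GT+H$ and

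$$\langle T,u\rangle\ge-D\|T\|\ge-\tfrac12\|T\|\|u\|.$$

The angle between $T$ and $H$ is then at most $2\pi/3$. In both cases, $\|F\|\ge\max\{G,\|H\|/2\}$. By (20) and (9),

$$\|\nabla F\|\le G\Big(\frac1\tau+\frac1r+\frac5\tau+\frac{26}\tau\Big)+\frac{G+\|H\|}\tau\le\frac{36\|F\|}{\tau}\le\ell(\|F\|).$$

Also $\|v\|\le3D+z\le3pD\,e^{z/(p\tau)}$. Using (20) and (9) again,

$$\langle F,v\rangle\ge\frac\tau2(G+\|H\|)=\frac{\tau G}2e^{z/\tau}\ge\mu\|v\|^p .$$

Thus $F\in\mathcal F_m$, and $u^*$ is its unique zero.

**The number of queries.** Fix a deterministic method with $N\le(n+1)/4$ queries. For a point $u$, let $j(u)$ be the first index $j\le n$ with $\sigma_ju_j\le0$. Set $j(u)=n+1$ if there is none. If $j(u)\le n$, then $|v_{j(u)}|\ge\tau$. All later blocks of $T$ then vanish near $u$, so the germ of $GT+H$ at $u$ depends only on $\sigma_1,\dots,\sigma_{j(u)}$.

Simulate the method by answering with the germ of $GT+H$, and stop if a query has $j(u)=n+1$. This simulation is independent of $\xi$. Let $J_i$ be the largest value of $j(u)$ among the first $i$ queries, with $J_0=0$ and $J_i=n+1$ after stopping.

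Given the first $i$ answers, the index $J_i$ and the signs up to it, the remaining signs are independent and uniform. An increase of $J_i$ by at least $l$ requires $l-1$ correct guesses. The expected increase is therefore at most $\sum_{l\ge1}2^{1-l}=2$. By Markov's inequality, the simulation stops with probability at most $2N/(n+1)\le1/2$.

For a fixed vector $x\in\mathbb R^{m-n}$, the inequality $\|x-d\xi\|\le d-\tau$ forces $x\ne0$ and $\langle x/\|x\|,\xi\rangle^2\ge\tau/d$. By Markov's inequality, this has probability at most $d/(\tau(m-n))$.

Hence, with probability at least $\frac12-\frac{(N+1)d}{\tau(m-n)}$, the simulation does not stop, and all its queries and its output satisfy $\|v\|>r+2\tau$. It then coincides with the true run, and the output is farther than $\varepsilon$ from $u^*$.

For large $m$, the success probability is thus below $2/3$. Conditioning on the seed extends this to randomized methods. So $N_m>(n+1)/4$, and (19) completes the proof. ∎

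### Proof of Corollary 6.2

The function $z(r)=\log(e+g(r))$ solves $z'=z^\nu$ with $z(0)=1$. Therefore

$$z(r)=\begin{cases}(1+(1-\nu)r)^{1/(1-\nu)},&\nu<1,\\ e^r,&\nu=1,\\ ((\nu-1)(R-r))^{-1/(\nu-1)},&\nu>1.\end{cases}$$

For the upper bounds, apply Theorem 4.2(c) with $G_1=1$. Then $\kappa(r)=O(z(r)^\nu)$, and $\int_0^Drz(r)^{2\nu}\,dr$ has the stated order in each case. The other terms are of lower order.

For the lower bounds, apply Theorem 6.1 with $\tau=40z(r)^{-\nu}$. Take $r=D/2$ if $\nu<1$, $r=D-1$ if $\nu=1$, and $r=2D-R$ if $\nu>1$.

The third condition in (9) holds because $\ell(s)\ge s\,z(r)^\nu$ for $s\ge g(r)$. As $D\uparrow R$, we have $r\uparrow R$, $\tau\to0$ and $\tau/(D-r)\to0$. This gives $r\ge\varepsilon$ and the first condition. The second follows from $\tau G=40(e^{z(r)}-e)z(r)^{-\nu}$, because $z(r)\to\infty$ and $z(r)\ge1+r$.

In each case, $(D^2-r^2)z(r)^{2\nu}$ has the stated order. ∎

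## D Normalized Projection Method Analysis

**Proof of Theorem 7.1.** Let $d=\operatorname{dist}(u,U^*)\ge3s$, and let $u^*$ be a nearest solution. Put $e=(u-u^*)/d$ and $v_0=u^*+se$. Then $\operatorname{dist}(v_0,U^*)=s$, so (3) gives

$$\langle F(v_0),e\rangle\ge\mu s^{p-1}=2L\beta .$$

By (2) and (4), $F$ is $L$-Lipschitz on the ball of radius $2s$ about $u^*$. In particular, $\|F(v_0)\|\le Ls$, and so $\beta\le s/2$.

For every $v$ with $\|v-v_0\|<\beta$, we have $\langle F(v),e\rangle>L\beta$ and $\|F(v)\|\le2sL$. Hence

$$\langle F(v),u-v\rangle=(d-s)\langle F(v),e\rangle+\langle F(v),v_0-v\rangle>2sL\beta-2sL\beta=0 .$$

Quasimonotonicity gives $\langle F(u),u-v\rangle\ge0$ for all these $v$. It follows that $\langle F(u),u-v_0\rangle\ge\beta\|F(u)\|$. Since $u-u^*=\frac d{d-s}(u-v_0)$, we also have

$$\langle F(u),u-u^*\rangle\ge\beta\|F(u)\|.$$

A step of (8) from $u$ therefore decreases the squared distance to $U^*$ by at least $\beta^2$. Within $(D/\beta)^2$ steps, the distance falls below $3s$. A step from distance below $3s$ ends at distance below $3s+\beta$, and a step from any larger distance decreases it. The distance thus stays below $4s=\varepsilon$ from then on. ∎
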